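\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[A short proof for blockmodels with covariates]{A short proof of asymptotic normality for spectral estimates of covariate effects in stochastic blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Measuring homophily in a network requires separating the effect of observed covariates from that of latent communities. Mele, Hao, Cape and Priebe proposed a spectral estimator of the covariate effect in a stochastic blockmodel, and deduced its asymptotic normality from earlier theorems on spectral estimation and exact recovery. We give a short proof that uses none of those theorems. Two matrix identities yield the expansion of the estimator, its bias, and the separation of the embedded blocks. What remains is a central limit theorem for edge counts and one variance bound. The argument covers singular and indefinite probability matrices, $K$-means and Gaussian mixture clustering, and dense and semi-sparse networks. It also gives a one-line formula for the asymptotic variance.
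\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Two people may be linked because they share an observed trait, or because they belong to a community that the researcher does not see. A stochastic blockmodel (SBM) with nodal covariates allows for both. \citet{MHCP} estimate this model by embedding the adjacency matrix, clustering the embedded nodes, and reading the covariate effect $\beta$ from the cluster centers. Their main result, Theorem~1, says that the estimator is asymptotically normal at rate $n$, with an explicit bias. Their Theorem~2 is a version for semi-sparse networks.

The existing proof has three substantial parts. The first is the central limit theorem of \citet{TCP} for a single block probability, which is proved by splitting the error into terms involving sample eigenvectors and eigenvalues and expanding each term. The second is exact recovery of the blocks, which is taken from the same paper and belongs to the row-wise theory of spectral embeddings \citep{Lyzinski,RubinDelanchy}. The third is the covariance between two estimated probabilities, for which \citet{MHCP} reopen the first proof and evaluate nine cross terms. General expansions of eigenvectors are also available \citep{Fan}, and \citet{AgterbergCape} survey the area. All of this theory gives much more information than inference on $\beta$ requires.

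\subsection{Overview of the contributions}
This paper replaces all three parts by elementary arguments. First, we study the \emph{residual} left by the truncated eigendecomposition. It satisfies an exact quadratic identity, and one substitution in that identity gives the expansion that we need (Lemma~\ref{lem:expansion}). We use no perturbation series, contour integrals, leave-one-out matrices or alignment of eigenvectors. Second, the bounds from that step, together with Bernstein's inequality for node degrees, show that the embedded blocks are separated. We then prove exact recovery for both clustering methods. Third, we keep the estimated probabilities together as a matrix. Its limit is a linear image of the limit of the block edge counts, so no separate covariance calculation is needed.

In the dense case the proof uses only textbook facts: the inequalities of Weyl, Hoeffding and Bernstein, a net of the sphere, regularity of the pseudoinverse, and Lindeberg's theorem. In the semi-sparse case we also quote the standard bound on the norm of a centered adjacency matrix.

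Several ingredients have precedents. The plan of treating known blocks first, and then using exact recovery and the delta method, comes from \citet{TCP} and \citet{MHCP}, as do the linear and quadratic terms of the expansion. Second-order expansions of a truncated singular value decomposition also appear in \citet{MoonWeidner}, who use perturbation series, and in \citet[Theorem~2]{Vu}, who start from expansions of singular subspaces and bound the remainder in Frobenius norm for a fixed matrix. \citet{ReissWahl} use algebraic identities in place of contour integrals for spectral projectors. Our $K$-means argument is in the spirit of \citet{Lyzinski} and \citet{LeiRinaldo}, and the mixture argument uses the gradient inequality of \citet{Lindsay}. Our contribution is the short derivation.

A self-contained proof has to make explicit a few points that the original statements leave open; we flag them in Sections~\ref{sec:background} and~\ref{sec:theory}. We also correct an omission in the original covariance formula.

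\section{Background and methodology}\label{sec:background}

\subsection{Stochastic blockmodels with a binary covariate}\label{sec:model}
Node $i$ has a latent community $\tau_i\in[K]$ and an observed covariate $Z_i\in\{0,1\}$. The pairs $(\tau_i,Z_i)$ are i.i.d. Given these pairs, the symmetric adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$, where
\begin{equation}
P_{ij}=\rho\,h\big(B_{\tau_i\tau_j}+\beta\,\mathbf 1_{\{Z_i=Z_j\}}\big).
\end{equation}
Here $B$ is symmetric, and $h$ is a known link with values in $[0,1]$ and inverse $g$. The sparsity factor $\rho=\rho_n\in(0,1]$ is known. The network is \emph{dense} if $\rho=1$, and \emph{semi-sparse} if $\rho\to0$ and $n\rho^2\to\infty$.

This is an SBM with $m=2K$ blocks and labels $\xi_i=2\tau_i-1+Z_i$. Write $P_{ij}=\rho\,\theta_{\xi_i\xi_j}$ and $\eta_k=\mathbb P(\xi_i=k)$, so that
\begin{equation}
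\beta=g(\theta_{11})-g(\theta_{12}).
\end{equation}
Let $d\ge1$ be the rank of $\theta$. We factor $\theta=\mu J\mu^\top$, where $\mu$ is $m\times d$ and $J$ is diagonal with entries $\pm1$.

As in \citet{MHCP}, $K$ and $d$ are known. We also assume that the model really has $m$ blocks: \emph{every $\eta_k$ is positive and the rows of $\theta$ are distinct}. The rows are distinct exactly when $B$ has distinct rows and $\beta\ne0$. The original proof uses this assumption tacitly when it invokes exact recovery, as \citet{Hehir} observe. Section~\ref{sec:practical} shows that the theorem fails without it, and explains how to include $\beta=0$.

\subsection{Spectral embedding and clustering}
Let the diagonal matrix $\wh S$ hold the $d$ eigenvalues of $A$ of largest modulus, and let the columns of $\wh U$ be corresponding orthonormal eigenvectors. Put
\[
\wh A=\wh U\wh S\wh U^\top,\qquad \wh Y=\wh U\,|\wh S/\rho|^{1/2},\qquad \wh J=\operatorname{sign}(\wh S).
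\]
The rows $y_1,\dots,y_n$ of $\wh Y$ are divided into $m$ clusters, with labels $\wh\xi_i$, centers $\wh\mu_k$ and proportions $\wh\eta_k$, by either of two methods.
\begin{enumerate}
\item \emph{$K$-means} minimizes $\sum_i\|y_i-\wh\mu_{\wh\xi_i}\|^2$ over labels and centers.
\item \emph{GMM} fits a mixture of $m$ Gaussians by maximum likelihood over weights, means and covariance matrices. The centers are the fitted means, and each node is assigned to its most probable component.
\end{enumerate}
The unrestricted mixture likelihood is unbounded, so GMM needs a constraint to be well defined. We use a standard one: the largest eigenvalue among the $m$ covariance matrices is at most $\kappa$ times the smallest, for an arbitrary fixed $\kappa\ge1$ \citep{Hathaway,Garcia}.\footnote{A maximizer exists when the rows take more than $m$ distinct values \citep{Garcia}; otherwise we let GMM mean $K$-means. For both methods our results concern any global optimizer.}

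With $\wh\mu$ the $m\times d$ matrix of centers, the block probabilities are estimated by $\wh\theta=\wh\mu\wh J\wh\mu^\top$.\footnote{Dividing by $\rho$ in $\wh Y$ does not change the clusters. It puts $\wh\theta$ on the scale of $\theta$, as in \citet{TCP}.}

\subsection{Overview of the argument when $\theta$ is invertible}
The idea is easiest to see in a dense network with known blocks. Let $E=A-P$ be the noise and $R=A-\wh A$ the residual. Let $P^\dagger$ be the pseudoinverse of $P$, and $\Pi=PP^\dagger$ the projection onto its range. Since $R\wh A=0$ and $P=\wh A+R-E$,
\[
R\Pi=R(R-E)P^\dagger,\qquad\text{and hence}\qquad \Pi R\Pi=P^\dagger(R-E)R(R-E)P^\dagger .
\]
In operator norm, $R$ and $E$ are $O_p(\sqrt n)$ and $P^\dagger$ is $O_p(1/n)$. Thus $\Pi R\Pi=O_p(n^{-1/2})$. If $\theta$ is invertible, the range of $\Pi$ contains the block indicators, so the block averages of $\wh A$ and of $A$ differ by $O_p(n^{-3/2})$. The former are the spectral estimates. The latter are edge frequencies, which are asymptotically normal at rate $n$. If $\theta$ is singular, the same identity produces the bias.

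\section{Asymptotic theory}\label{sec:theory}

Set $v_{k\ell}=\theta_{k\ell}(1-\theta_{k\ell})$ in the dense case and $v_{k\ell}=\theta_{k\ell}$ in the semi-sparse case. With $D=\diag(\eta)$ and $\Delta=\mu^\top D\mu$, define the $m\times m$ matrices
\begin{equation}\label{eq:matrices}
\begin{gathered}
L=I-\mu\Delta^{-1}\mu^\top D,\qquad \Gamma=\mu\Delta^{-1}J\Delta^{-1}\mu^\top,\qquad \Omega=\diag(v\eta),\\
\psi=L\Omega\Gamma+\Gamma\Omega L^\top .
\end{gathered}
\end{equation}
The gradient of $g(\theta_{11})-g(\theta_{12})$ with respect to the symmetric matrix $\theta$ is
\[
C=g'(\theta_{11})\,e_1e_1^\top-\tfrac12\,g'(\theta_{12})\,(e_1e_2^\top+e_2e_1^\top),
\]
where the $e_k$ are the standard basis vectors. The asymptotic bias and variance are
\begin{equation}\label{eq:biasvar}
\psi_\beta=\tr(C\psi),\qquad
\sigma_\beta^2=2\sum_{k,\ell=1}^m\frac{v_{k\ell}}{\eta_k\eta_\ell}\,\big[(C-L^\top CL)_{k\ell}\big]^2 .
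\end{equation}
Let $\wh\psi$ be $\psi$ computed from $(\wh\mu,\wh J,\wh\eta)$, with the clusters relabeled by the permutation $\phi$ below, and let $\wh\psi_\beta=\tr(C\wh\psi)$.

\subsection{Main theoretical result}
The following is Theorem~1 of \citet{MHCP}.

\begin{theorem}\label{thm:dense}\textbf{Central limit theorem for $\beta$}\\
Suppose that the network is dense, and that $g$ is defined near $\theta_{11}$ and $\theta_{12}$ and differentiable at both points. Cluster the rows of $\wh Y$ by $K$-means or GMM. There are random permutations $\phi=\phi_n$ of $[m]$ for which $\wh\beta=g(\wh\theta_{\phi(1)\phi(1)})-g(\wh\theta_{\phi(1)\phi(2)})$ satisfies
\begin{equation}
n\Big(\wh\beta-\beta-\frac{\wh\psi_\beta}{n}\Big)\tod N(0,\sigma_\beta^2).
\end{equation}
The same holds with $\psi_\beta$ in place of $\wh\psi_\beta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

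The proof does not need $g'$ to be nonzero, if a degenerate limit is allowed.\footnote{If $g'(\theta_{12})\neq0$ and every $v_{k\ell}$ is positive, then $\sigma^2_\beta>0$. Otherwise $C=L^\top CL$, and $L\theta=0$ would give $C\theta=0$, whereas $(C\theta)_{21}=-g'(\theta_{12})\theta_{11}/2$.}
To compare our formulas with the original ones, write $\zeta=\mu\Delta^{-1}\mu^\top$. Then
\[
\psi_{k\ell}=(\Omega_{kk}+\Omega_{\ell\ell})\Gamma_{k\ell}-\sum_{s}\eta_s\Omega_{ss}\,(\zeta_{ks}\Gamma_{s\ell}+\Gamma_{ks}\zeta_{s\ell}),
\]
which is the bias in Lemma~A.1 of \citet{MHCP}. Replacing $C$ by $(e_ke_\ell^\top+e_\ell e_k^\top)/2$ in \eqref{eq:biasvar} and expanding the square gives their $\sigma^2_{k\ell}$. As in their paper, the variance equals
\[
g'(\theta_{11})^2\sigma_{11}^2+g'(\theta_{12})^2\sigma_{12}^2-2g'(\theta_{11})g'(\theta_{12})\,\sigma_{11,12},
\]
where $\sigma_{11,12}$ is the limiting covariance. Their explicit evaluation of the covariances needs a correction: it pairs $A_{ij}$ with $A_{ij}$ but not with $A_{ji}$. For invertible $\theta$ and four equal indices it gives $v_{kk}/\eta_k^2$, which is half the variance in their Lemma~A.1. Formula \eqref{eq:biasvar} includes both pairings.

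\subsection{Sparsity}
We carry $\rho$ through the proof, and so obtain Theorem~2 of \citet{MHCP} as well.

\begin{theorem}\label{thm:sparse}\textbf{Central limit theorem for semi-sparse networks}\\
Suppose that the network is semi-sparse and that $g$ is twice differentiable at $\theta_{11}$ and $\theta_{12}$. For either clustering method and suitable permutations $\phi$, the estimator of Theorem~\ref{thm:dense} satisfies
\begin{equation}
n\rho^{1/2}\Big(\wh\beta-\beta-\frac{\wh\psi_\beta}{n\rho}\Big)\tod N(0,\sigma_\beta^2).
\end{equation}
The same holds with $\psi_\beta$ in place of $\wh\psi_\beta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

The original statement does not specify how smooth $g$ must be. We assume a second derivative to justify dropping the Taylor remainder, because the bias can now be of larger order than the standard deviation. The identity, log, logit and probit links all qualify.\footnote{The semi-sparse constants are the dense ones with $\theta_{k\ell}(1-\theta_{k\ell})$ replaced by $\theta_{k\ell}$. The last lemma of \citet{MHCP} departs from this rule in a few apparent misprints. Our bias agrees with equation (2.7) of \citet{TCP}.}

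\subsection{Multiple observed covariates}
The appendix proves a joint limit, \eqref{eq:joint}, for the whole matrix $\wh\theta$. It holds for any SBM with positive block proportions and distinct rows. Models with several discrete covariates or with differential homophily are SBMs too, and each coefficient is a difference of two entries of $g(\theta)$. When the rows are distinct, both theorems therefore apply after changing $m$ and $C$.

\subsection{Practical details about the estimator}\label{sec:practical}
If $g'$ is continuous near $\theta_{11}$ and $\theta_{12}$, one may also evaluate $C$ at $\wh\theta$ in both theorems, and the plug-in version of $\sigma^2_\beta$ is consistent.

At $\beta=0$ the rows of $\theta$ coincide in pairs, and the conclusion of Theorem~\ref{thm:dense} can fail (Appendix~\ref{app:zero}). The remedy is to form $K$ clusters separately among the nodes with $Z_i=0$ and among those with $Z_i=1$, as \citet{Hehir} do for community recovery. With this clustering, both theorems hold \emph{for every $\beta$}, provided that $B$ has distinct rows and every $\eta_k$ is positive. The only change in the proof is that Lemma~\ref{lem:cluster} is applied to each of the two groups.

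\section{Conclusion}
We have derived the limit law of the spectral estimator of a covariate effect from two orthogonality relations and classical facts about sums of independent variables. The proof is short because the estimator depends only on block averages of the truncated adjacency matrix. These can be controlled through the residual, with no expansion of the eigenvectors. The condition $n\rho^2\to\infty$ is what allows operator norm bounds to suffice, and sparser networks would call for finer estimates.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\section{Proofs}

We first treat known blocks and then show that clustering recovers them. The two regimes are handled together; in both, $n\rho^2\to\infty$. For matrices, $\|\cdot\|$ and the order symbols refer to the operator norm. The abbreviation w.h.p.\ means with probability tending to one.

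Let $n_k$ be the size of block $k$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:sizes}
n_k/n-\eta_k=O(n^{-1/3})=o(\rho^{1/2}).
\end{equation}
We condition on a label sequence with this property. The limit laws do not depend on the sequence, so they hold unconditionally by bounded convergence.

\subsection{Blocks known}
Recall that $E=A-P$ and $\Pi=PP^\dagger$. Put
\[
Q=I-\Pi,\qquad \eps=\|E\|,\qquad \lambda=1/\|P^\dagger\|,\qquad \delta=\eps/\lambda .
\]
The first lemma is deterministic, and it contains all the perturbation theory that we use.

\begin{lemma}\label{lem:expansion}
Let $A$ and $P$ be symmetric, with $P$ of rank $d$ and $\delta\le1/3$. Then $\|\wh S^{-1}\|\le2/\lambda$ and $\|Q\wh U\|\le2\delta$. If $T$ is an orthogonal projection with $TP=P$, and $\gamma=\|TET\|$, then
\begin{equation}\label{eq:expansion}
T(\wh A-P)T=T\big(E-QEQ+QE^2P^\dagger+P^\dagger E^2Q\big)T+O(\gamma\delta+\eps\delta^2),
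\end{equation}
with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $R=A-\wh A$. Weyl's inequality for singular values gives $\|R\|\le\eps$ and $\|\wh S^{-1}\|\le2/\lambda$. The relations $QP=0$ and $R\wh A=0$ give, respectively,\footnote{The first identity is the usual route to the bound of \citet{DavisKahan}.}
\begin{equation}\label{eq:identities}
Q\wh U\wh S=QE\wh U,\qquad R\Pi=R(R-E)P^\dagger .
\end{equation}
Hence $\|Q\wh U\|\le2\delta$, and both $R\Pi$ and $Q\wh AQ=QE\wh U\wh U^\top Q$ have norm at most $2\eps\delta$. Since $QRQ=QEQ-Q\wh AQ$, we have
\begin{equation}\label{eq:R}
R=QEQ-Q\wh AQ+R\Pi+\Pi R-\Pi R\Pi ,
\end{equation}
and so $R=QEQ+O(\eps\delta)$. Substitute this on the right of the second identity in \eqref{eq:identities}. As $QP^\dagger=0$,
\[
R\Pi=-QEQEP^\dagger+O(\eps\delta^2),\qquad\text{and so}\qquad \Pi R\Pi=O(\eps\delta^2).
\]
Because $\wh A-P=E-R$, equation \eqref{eq:R} now reads
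\[
\wh A-P=E-QEQ+QEQEP^\dagger+P^\dagger EQEQ+Q\wh AQ+O(\eps\delta^2).
\]
Finally, $T\Pi=\Pi T=\Pi$, so $TQE\Pi=Q(TET)\Pi$ has norm at most $\gamma$. It follows that
\begin{gather*}
TQEQEP^\dagger=TQE^2P^\dagger+O(\gamma\delta),\\
\|TQ\wh AQ\|=\|TQE(\Pi+Q)\wh U\wh U^\top Q\|\le(\gamma+2\eps\delta)\,2\delta .
\end{gather*}
These two estimates and the transpose of the first give \eqref{eq:expansion}.
\end{proof}

Let $H$ be the $n\times m$ matrix with entries $H_{ik}=\mathbf 1_{\{\xi_i=k\}}$, and set
\[
D_n=\diag(n_k/n),\qquad F=H(nD_n)^{-1},\qquad T=HF^\top .
\]
Thus $F^\top$ takes block averages, and $T$ is the orthogonal projection onto vectors that are constant on blocks. We have $P=\rho H\theta H^\top$, $TP=P$, $TF=F$, $F^\top H=I$ and $\|F\|=O(n^{-1/2})$. With known blocks, the centers and the estimated probabilities are
\[
\bar\mu=F^\top\wh Y,\qquad \bar\theta=\bar\mu\wh J\bar\mu^\top=\rho^{-1}F^\top\wh AF .
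\]

\begin{theorem}\label{thm:known}
Let $G$ be a symmetric $m\times m$ matrix whose entries $G_{k\ell}$, $k\le\ell$, are independent centered normal variables with variances $(1+\mathbf 1_{\{k=\ell\}})\,v_{k\ell}/(\eta_k\eta_\ell)$. Then
\[
n\rho^{1/2}\Big(\bar\theta-\theta-\frac{\psi}{n\rho}\Big)\tod G-LGL^\top .
\]
\end{theorem}

\begin{proof}
\textbf{STEP 1: signal and noise.}
The nonzero eigenvalues of $P$ are those of $n\rho D_n^{1/2}\theta D_n^{1/2}$. So $P$ has rank $d$ for large $n$, and $\lambda$ and $\|P\|$ are both of exact order $n\rho$.

Next, $\eps=O_p(\sqrt{n\rho})$. In the dense case, Hoeffding's inequality gives $\mathbb P(|x^\top Ex|>2\sqrt n)\le2e^{-4n}$ for each unit vector $x$. The sphere has a $1/4$-net of at most $9^n$ points, and $\eps$ is at most twice the maximum of $|x^\top Ex|$ on it. Hence $\eps\le4\sqrt n$ w.h.p. In the semi-sparse case we use Theorem~5.2 of \citet{LeiRinaldo}: if edges are independent with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|A-\mathbb EA\|$ is at most an absolute constant times $\sqrt{n\rho}$ with probability at least $1-1/n$. Loops add at most $1$ to the norm. In both cases $\delta=O_p((n\rho)^{-1/2})$, so Lemma~\ref{lem:expansion} applies w.h.p.

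\medskip\noindent\textbf{STEP 2: the linear term.}
Let $G_n=n\rho^{-1/2}F^\top EF$. Its entries with $k\le\ell$ are centered and rescaled counts of disjoint sets of edges, so they are independent. Each is a sum of independent terms bounded by $O(1/(n\rho^{1/2}))=o(1)$. Its variance tends to that of $G_{k\ell}$; the factor $2$ on the diagonal arises because each of the $\binom{n_k}{2}$ pairs is counted twice. By Lindeberg's theorem, $G_n\tod G$.

In particular, $\gamma=\|HF^\top EFH^\top\|\le\rho^{1/2}\|G_n\|=O_p(\rho^{1/2})$. The remainder in \eqref{eq:expansion} is therefore $O_p((n\rho)^{-1/2})=o_p(\rho^{1/2})$.

\medskip\noindent\textbf{STEP 3: the quadratic term.}
Let $W_n=(n\rho)^{-1}F^\top E^2H$. The matrix $\mathbb E[E^2]$ is diagonal, with entries $\sum_jP_{ij}(1-P_{ij})$. So $\mathbb EW_n$ is diagonal, with entries $\sum_\ell(n_\ell/n)\,\theta_{k\ell}(1-\rho\theta_{k\ell})$. By \eqref{eq:sizes}, $\mathbb EW_n=\Omega+o(\rho^{1/2})$ in both regimes.

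The $(k,\ell)$ entry of $W_n$ is $(n\rho\,n_k)^{-1}\sum E_{iu}E_{uj}$, summed over $i$ in block $k$, $j$ in block $\ell$, and all $u$. Two of these products are uncorrelated unless they involve the same multiset of edges, and each multiset occurs at most twice. A product has variance at most $\rho^2$ if $i\ne j$, and at most $\rho$ if $i=j$. The entry thus has variance $O\big((n^3\rho^2+n^2\rho)/(n^4\rho^2)\big)=O(1/n)$. Hence
\[
W_n=\Omega+o_p(\rho^{1/2}).
\]

\medskip\noindent\textbf{STEP 4: block averages.}
Define $\Delta_n$, $L_n$ and $\Gamma_n$ as $\Delta$, $L$ and $\Gamma$, with $D_n$ in place of $D$. By \eqref{eq:sizes}, they are within $o(\rho^{1/2})$ of their limits. Since $P=\rho(H\mu)J(H\mu)^\top$ and $(H\mu)^\top H\mu=n\Delta_n$,
\[
\Pi=n^{-1}H\mu\Delta_n^{-1}\mu^\top H^\top,\qquad P^\dagger=(n^2\rho)^{-1}H\Gamma_nH^\top .
\]
Consequently $F^\top Q=L_nF^\top$ and $P^\dagger F=(n^2\rho)^{-1}H\Gamma_n$. Multiply \eqref{eq:expansion} by $n\rho^{-1/2}F^\top$ on the left and by $F$ on the right:
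\begin{align*}
n\rho^{1/2}(\bar\theta-\theta)
&=G_n-L_nG_nL_n^\top+\rho^{-1/2}\big(L_nW_n\Gamma_n+\Gamma_nW_n^\top L_n^\top\big)+o_p(1)\\
&=G_n-LG_nL^\top+\rho^{-1/2}\psi+o_p(1).\qedhere
\end{align*}
\end{proof}

\subsection{Blocks unknown}
We show that the embedded nodes gather around the rows $\bar\mu_k$ of $\bar\mu$, and then that both clustering methods find these centers.

\begin{lemma}\label{lem:rows}
We have
\[
\max_i\|y_i-\bar\mu_{\xi_i}\|=o_p(1),\qquad \frac1n\sum_i\|y_i-\bar\mu_{\xi_i}\|^2=o_p(n^{-1/2}).
\]
There is a constant $c>0$ such that, w.h.p., $\|\bar\mu\|\le1/c$ and $\|\bar\mu_k-\bar\mu_\ell\|\ge c$ whenever rows $k$ and $\ell$ of $\theta$ differ.
\end{lemma}

\begin{proof}
Work on the event $\delta\le1/3$. Since $\wh Y=A\wh Y\wh S^{-1}$ and $(I-T)P=0$,
\[
\wh Y-H\bar\mu=(I-T)\wh Y=(I-T)E\wh U\,\wh J\,|\rho\wh S|^{-1/2},
\]
and the last factor has norm $O(1/(\sqrt n\rho))$. The squared Frobenius norm of this matrix is $O(\eps^2/(n\rho^2))=O_p(1/\rho)=o_p(\sqrt n)$, which proves the second bound.

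Subtracting block means at most doubles the largest row norm. For the first bound it is therefore enough that the rows of $E\wh U$ be uniformly $o_p(\sqrt n\rho)$. Writing $\wh U=HF^\top\Pi\wh U+Q\wh U$ gives
\[
\|e_i^\top E\wh U\|\le\|e_i^\top EH\|\,\|F\|+2\eps\delta .
\]
The last term is $O_p(1)=o_p(\sqrt n\rho)$. For $0<s\le1$, Bernstein's inequality gives $\mathbb P(|(EH)_{ik}|>sn\rho)\le2e^{-s^2n\rho/3}$. By a union bound, the first term is also $o_p(\sqrt n\rho)$, uniformly in $i$.

Finally, $\|\bar\mu\|^2\le\|F\|^2\|A\|/\rho=O(1)$. By Theorem~\ref{thm:known}, the vector $\bar\mu\wh J(\bar\mu_k-\bar\mu_\ell)=\bar\theta(e_k-e_\ell)$ converges in probability to $\theta(e_k-e_\ell)$. If this limit is nonzero, then $\|\bar\mu_k-\bar\mu_\ell\|$ is bounded below w.h.p.
\end{proof}

\begin{lemma}\label{lem:cluster}
For both $K$-means and GMM, after a relabeling of the clusters, $\wh\xi=\xi$ w.h.p.\ and $\wh\mu=\bar\mu+o_p(1/n)$.
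\end{lemma}

\begin{proof}
Put $r=n^{-1/4}$. By Lemma~\ref{lem:rows}, we may work on an event on which the $\bar\mu_k$ are bounded and at least $c$ apart, and the distances $\|y_i-\bar\mu_{\xi_i}\|$ are uniformly $o(1)$, with mean square at most $r^2$.

\medskip\noindent\textbf{STEP 1: the fitted centers have small cost.}
We claim that $q=n^{-1}\sum_i\min_k\|y_i-\wh\mu_k\|^2$ is $O(r^2)$. For $K$-means, optimality gives $q\le r^2$.

For GMM, let $f=\sum_kw_kf_k$ be the fitted density, omitting the factor $(2\pi)^{-d/2}$ throughout. Let $t^2$ be the largest eigenvalue of the fitted covariance matrices. The constraint gives
\begin{equation}\label{eq:density}
t^{-d}e^{-\kappa\|y-\wh\mu_k\|^2/(2t^2)}\le f_k(y)\le\kappa^{d/2}\,t^{-d}e^{-\|y-\wh\mu_k\|^2/(2t^2)} .
\end{equation}
The mixture with equal weights, means $\bar\mu_k$ and covariances $r^2I$ has average log-likelihood at least $-\log m-d\log r-\frac12$. Since $f$ does at least as well, the upper bound in \eqref{eq:density} yields
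\[
d\log\frac tr+\frac q{2t^2}\le a,\qquad\text{where } a=\log m+\frac12+\frac d2\log\kappa .
\]
Hence $t=O(r)$ and $q\le2r^2\sup_{x>0}x^2(a-d\log x)=O(r^2)$.

\medskip\noindent\textbf{STEP 2: one center for each block.}
Every block holds a positive fraction of the nodes, and $q\to0$. So every block contains a point within $o(1)$ of a fitted center, and thus each $\bar\mu_k$ is within $o(1)$ of a fitted center. The $\bar\mu_k$ are separated, so these $m$ centers are different, and we relabel them accordingly. For large $n$, uniformly in $i$,
\begin{equation}\label{eq:gap}
\|y_i-\wh\mu_{\xi_i}\|=o(1),\qquad \|y_i-\wh\mu_\ell\|\ge c/2\quad\text{for }\ell\ne\xi_i .
\end{equation}
$K$-means assigns each point to its nearest center, and its centers are the cluster means. It therefore returns $\wh\xi=\xi$ and $\wh\mu=\bar\mu$.

\medskip\noindent\textbf{STEP 3: posterior probabilities for GMM.}
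By \eqref{eq:density}, \eqref{eq:gap} and $t^2=O(n^{-1/2})$, there is a constant $c'>0$ such that $f_\ell(y_i)\le e^{-c'\sqrt n}f_{\xi_i}(y_i)$ for all $i$, all $\ell\ne\xi_i$ and large $n$. Replacing $f$ by $(1-s)f+sf_k$ cannot increase the likelihood. Differentiating at $s=0$ gives $\sum_if_k(y_i)/f(y_i)\le n$ for each $k$, so $f(y_i)\ge f_{\xi_i}(y_i)/n$. The posterior probabilities therefore satisfy
\[
p_{i\ell}=w_\ell f_\ell(y_i)/f(y_i)\le ne^{-c'\sqrt n}\qquad\text{for }\ell\ne\xi_i ,
\]
and $\wh\xi=\xi$. The likelihood equation for the $k$th mean is $\wh\mu_k=\sum_ip_{ik}y_i/\sum_ip_{ik}$. As the $y_i$ are bounded, $\wh\mu_k=\bar\mu_k+O(ne^{-c'\sqrt n})$.
\end{proof}

\subsection{Proof of THEOREM \ref{thm:dense}}\label{app:dense}
Let $\phi$ be the relabeling in Lemma~\ref{lem:cluster}, and suppress it from the notation. Since $\bar\mu$ is bounded w.h.p., that lemma gives $\wh\theta=\bar\theta+o_p(1/n)$. By Theorem~\ref{thm:known}, in both regimes,
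\begin{equation}\label{eq:joint}
n\rho^{1/2}\Big(\wh\theta-\theta-\frac{\psi}{n\rho}\Big)\tod G-LGL^\top .
\end{equation}
In particular, $\wh\theta-\theta=O_p(1/(n\rho))=o_p(\rho^{1/2})$, and $\wh\beta$ is well defined w.h.p. Also $\wh\eta-\eta=o_p(\rho^{1/2})$, by \eqref{eq:sizes}.

The matrices in \eqref{eq:matrices} depend only on $(\theta,\eta)$, because
\[
\Gamma=D^{-1/2}(D^{1/2}\theta D^{1/2})^\dagger D^{-1/2},\qquad L=I-\theta D\Gamma D .
\]
The pseudoinverse is locally Lipschitz on matrices of a fixed rank. The matrix $\wh\theta$ has rank at most $d$ and is consistent, so it has rank exactly $d$ w.h.p. The plug-in versions of $L$, $\Gamma$ and $\Omega$ thus have errors $o_p(\rho^{1/2})$, and
\begin{equation}\label{eq:plugin}
\wh\psi=\psi+o_p(\rho^{1/2}).
\end{equation}

Now let $\rho=1$. Differentiability of $g$ gives $\wh\beta-\beta=\tr\big(C(\wh\theta-\theta)\big)+o_p(1/n)$. By \eqref{eq:joint},
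\[
n(\wh\beta-\beta)-\psi_\beta\tod\tr\big(C(G-LGL^\top)\big)=\tr\big((C-L^\top CL)\,G\big).
\]
The limit is a linear combination of the independent normal variables $G_{k\ell}$, $k\le\ell$, and its variance is the $\sigma_\beta^2$ of \eqref{eq:biasvar}. By \eqref{eq:plugin}, we may replace $\psi_\beta$ by $\wh\psi_\beta$. \qed

\subsection{Proof of THEOREM \ref{thm:sparse}}\label{app:sparse}
If $g$ is twice differentiable at $\theta_{11}$ and $\theta_{12}$, then
\[
\wh\beta-\beta=\tr\big(C(\wh\theta-\theta)\big)+O_p\big((n\rho)^{-2}\big).
\]
After multiplication by $n\rho^{1/2}$, the remainder is $O_p(1/(n\rho^{3/2}))=o_p(1)$. The result follows from \eqref{eq:joint} and \eqref{eq:plugin}, as above. \qed

\subsection{Why the blocks must be distinct}\label{app:zero}
This example is not used in the proofs. It shows that the assumption in Section~\ref{sec:model} cannot be dropped when all nodes are clustered together.

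Take $K=1$, $\rho=1$, the identity link, $B=p\in(0,1)$ and $\beta=0$. Then $d=1$ and $\wh S=np+O_p(\sqrt n)$. After a choice of sign, Lemma~\ref{lem:expansion} gives $\|\wh U-\mathbf 1/\sqrt n\|=O_p(n^{-1/2})$. Hence
\[
\wh Y=A\wh U\wh S^{-1/2}=b\mathbf 1+(n\wh S)^{-1/2}E\mathbf 1+x,\qquad b=\sqrt p+o_p(1),\quad \|x\|=O_p(n^{-1/2}).
\]
The coordinates of $E\mathbf 1/\sqrt{np}$ are exchangeable, and any two are asymptotically independent $N(0,1-p)$ variables. By Chebyshev's inequality, the empirical distribution of the $\sqrt n(y_i-b)$ converges in probability to $N(0,1-p)$. With two clusters, $K$-means cuts the line at some point $s$. So, for a constant $c>0$, w.h.p.
\[
|\wh\mu_1-\wh\mu_2|=|\wh\mu_1-s|+|\wh\mu_2-s|\ge\frac1n\sum_i|y_i-s|\ge cn^{-1/2}.
\]
By Hoeffding's inequality, $\max_i|y_i-\sqrt p|=o_p(1)$, so both centers tend to $\sqrt p$ and $\wh\psi_\beta=O_p(1)$. Under either labeling, $n|\wh\beta-\beta|=n|\wh\mu_{\phi(1)}|\,|\wh\mu_1-\wh\mu_2|$ tends to infinity in probability, and the conclusion of Theorem~\ref{thm:dense} fails.

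\end{document}
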